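# On the Price of Noise in Bandit Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit learning asks for a near-optimal action of an unknown reward function from a known class $\mathcal F$. For general classes, exact rewards and noisy rewards lead to very different theories. Brukhim, Pacchiano, Dudík and Schapire (2025) give a class that one exact query solves, but that is unlearnable under Gaussian noise of any positive variance. They also rule out a combinatorial dimension for noise-free learnability.

We prove that the two theories agree on every *convex* class, over any action set, and we determine the worst-case price of noise. First, a convex class is learnable from exact rewards if and only if it is learnable from noisy rewards, so the maximin volume characterizes both. Second, every noise-free algorithm can be made to tolerate some positive noise with no additional queries. Third, if $q$ exact queries suffice, then $\exp(O(\varphi^q))$ queries suffice under unit noise, where $\varphi$ is the golden ratio. This bound is optimal up to an additive constant in $q$. The last two results allow an arbitrarily small fixed loss in accuracy or confidence.

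The characterization extends to arbitrary classes if the learner must tolerate a small admixture of other members of the class. For symmetric convex classes it yields a combinatorial dimension. Algorithms are assumed measurable, and we show that this assumption cannot be removed.

## 1 Introduction

In binary classification, noise changes how many examples are needed but not which classes can be learned. Finite VC dimension is the right condition with clean labels and with noisy ones (Vapnik and Chervonenkis, 1974).

Bandit learning behaves differently. Here a learner queries actions, observes rewards generated by an unknown $f\in\mathcal F$, and must output a near-optimal action. With noise, a class is learnable exactly when its *generalized maximin volume* is positive (Hanneke and Wang, 2024; Chen et al., 2024). Without noise, the digits of a single reward can name the optimal action. Brukhim et al. (2025) use this to separate noise-free from noisy query complexity by an infinite gap, and to rule out a combinatorial dimension. They leave open how noise and query complexity are related in general. We address the following question:

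> *For which classes does learning from exact rewards imply learning from noisy rewards, and at what cost?*

We answer it for all convex classes, meaning classes closed under mixtures. Nothing is assumed about the shape of individual functions. Examples include linear rewards with a convex parameter set, kernel balls, Lipschitz functions, concave functions, submodular functions, and two-layer networks of unbounded width with bounded outer $\ell_1$ norm.

Our first result is that a convex class is learnable without noise if and only if its maximin volume is positive at every accuracy (Theorem 2). For an arbitrary class, the same condition characterizes noise-free learning that survives a small admixture from the convex hull.

We then show that the noise-free query complexity of a convex class is the small-noise limit of its noisy query complexity (Theorem 6). Brukhim et al. prove this for finite classes over finite action sets, and show that it fails for countable classes.

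Our third result gives the exact cost of constant noise (Theorem 7). Consider convex classes that need $n$ queries under unit noise to reach accuracy $\epsilon+2\kappa$. The smallest possible noise-free query complexity of such a class, at accuracy $\epsilon$, is
$$\log_\varphi\Big(1+\frac{\ln n}{\ln(1/\kappa)}\Big)\pm O(1),\qquad \varphi=\frac{1+\sqrt5}{2}.$$
So convexity does not limit an exact reward to a bounded number of useful bits. The number of useful bits can grow like the Fibonacci sequence, and no faster.

All three results come from one construction. For each query we find a single direction in the class that, with high probability, affects the answer nearly as much as any other direction. Perturbing the target slightly along these directions hides the low-order digits of its rewards. The learner's transcripts, for all targets at once, are then dominated by one finite measure.

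### 1.1 Related work

Hanneke and Yang (2023) show that noise-free learnability can be independent of ZFC, and they characterize the binary-valued case. Hanneke and Wang (2024) and Chen et al. (2024) characterize noisy learnability. Their lower bounds run the learner on simulated rewards, as ours does, but they rely on the noise to make the simulation likely to be correct. Chen et al. also obtain polynomially tight bounds for convex model classes. Hanneke and Wang (2026) characterize adversarial noisy bandits by the maximin volume of the convex hull.

The closest quantitative results concern adaptive sparse recovery. Indyk, Price and Woodruff (2011) locate a dominant coordinate among $n$ with $O(\log\log n)$ exact linear measurements. Our matching example refines their algorithm to use one measurement per round. Price and Woodruff (2013) prove an $\Omega(\log\log n)$ bound in the $\ell_2$ setting. From them we take the idea that each measurement reveals information in proportion to what is already known. Their proof uses isotropic Gaussian perturbations, which a general convex class does not contain. Kunsch, Novak and Wnuk (2024) treat the $\ell_1$ ball for non-adaptive algorithms. None of these works identifies the leading constant.

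Lemma 3 is related to the factorization theorem of Nikishin (1970) and to the barycentric spanners of Awerbuch and Kleinberg (2008). Absorbing measurement errors into a random perturbation of the input, as in Section 4, appears in Do Ba et al. (2010).

## 2 Query complexity of convex classes

Let $\mathcal A$ be a measurable space of actions, and let $\mathcal F$ be a nonempty set of measurable functions $\mathcal A\to[0,1]$. An action $a$ is *$\epsilon$-optimal* for $f$ if $f(a)\ge\sup f-\epsilon$.

A *$q$-query algorithm* consists of a random seed $\omega$, drawn from a probability space $(\Omega,P)$, and jointly measurable maps $\pi_t:\Omega\times\mathbb R^{t-1}\to\mathcal A$ for $t=1,\dots,q+1$. In round $t\le q$ it queries $a_t=\pi_t(\omega,r_1,\dots,r_{t-1})$ and observes $r_t=f(a_t)+\sigma\xi_t$, where the $\xi_t$ are independent standard Gaussians. It outputs $\pi_{q+1}(\omega,r_1,\dots,r_q)$.

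**Definition (Query complexity).** $\mathrm{QC}^\sigma_{\epsilon,\delta}(\mathcal F)$ is the least $q$ such that some $q$-query algorithm outputs an $\epsilon$-optimal action with probability at least $1-\delta$ for every $f\in\mathcal F$. The class is *learnable at noise level $\sigma$* if this is finite for all $\epsilon,\delta>0$.

A learner can add noise itself, so $\mathrm{QC}^\sigma$ is nondecreasing in $\sigma$. The generalized maximin volume is
$$\gamma_{\mathcal F,\epsilon}=\sup_p\ \inf_{f\in\mathcal F}\ p\big(\{a: a\text{ is }\epsilon\text{-optimal for }f\}\big),$$
where $p$ ranges over probability measures on $\mathcal A$.

**Lemma 1 (Hanneke and Wang, 2024).** *Let $\gamma=\gamma_{\mathcal F,\epsilon}>0$, let $\kappa,\delta\in(0,1)$, and put $k=\lceil 2\ln(2/\delta)/\gamma\rceil$. Then*
$$\mathrm{QC}^\sigma_{\epsilon+\kappa,\delta}(\mathcal F)\le k\big\lceil 1+8\sigma^2\kappa^{-2}\ln(4k/\delta)\big\rceil .$$

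*Proof.* Draw $k$ actions from a distribution that attains at least $\gamma/2$. With probability at least $1-\delta/2$, one of them is $\epsilon$-optimal. The stated budget estimates all their means to within $\kappa/2$ with probability at least $1-\delta/2$. Output the action with the largest estimate. ∎

For $\kappa\in(0,1/2]$ define the *perturbed class*
$$\mathcal F^\kappa=\{(1-\kappa)g+\kappa h:\ g\in\mathcal F,\ h\in\operatorname{conv}\mathcal F\}.$$
It contains $\mathcal F$, grows with $\kappa$, and equals $\mathcal F$ when $\mathcal F$ is convex. The functions $g$ and $(1-\kappa)g+\kappa h$ differ by at most $\kappa$ everywhere. Hence an $\epsilon$-optimal action for either is $(\epsilon+2\kappa)$-optimal for the other.

## 3 Noise cannot change which convex classes are learnable

**Theorem 2 (Learnability of convex classes).** *For a convex class $\mathcal F$, the following are equivalent.*

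1. *$\mathcal F$ is learnable without noise.*
2. *$\mathcal F$ is learnable at some noise level $\sigma>0$.*
3. *$\mathcal F$ is learnable at every noise level.*
4. *$\gamma_{\mathcal F,\epsilon}>0$ for every $\epsilon>0$.*

*For an arbitrary class, condition 4 holds if and only if for all $\epsilon,\delta>0$ there is $\kappa>0$ with $\mathrm{QC}^0_{\epsilon,\delta}(\mathcal F^\kappa)<\infty$.*

For example, the one-query class of Brukhim et al. has volume zero. Its convex hull is therefore unlearnable even from exact rewards.

The main task is to turn a noise-free algorithm into one distribution over actions that works for every target. We use the following lemma, proved in Appendix A. A *random linear functional* is a family of linear functionals, indexed by a probability space, such that $\ell(v)$ is a random variable for each $v$.

**Lemma 3 (Masking).** *Let $K$ be a nonempty convex set in a real vector space, with $K=-K$. Let $\ell$ be a random linear functional with $|\ell(v)|\le B$ for all $v\in K$, where $B$ is a finite random variable. For every $\lambda\ge e$ there is $u\in K$ such that*
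$$\Pr\big(|\ell(w)|>\lambda|\ell(u)|\big)\le \frac{14\ln\lambda}{\lambda}\qquad\text{for every }w\in K.$$

### 3.1 The masked simulation

Fix any class $\mathcal F$, numbers $\kappa\in(0,1/2]$ and $\eta\in(0,1/4]$, and a noise-free algorithm $(\pi_t)$ with $q\ge1$ queries that achieves $(\epsilon,\delta)$ on $\mathcal F^\kappa$. Let
$$H=\operatorname{conv}\mathcal F,\qquad K=H-H,\qquad V=\operatorname{span}\mathcal F,$$
and fix $h_0\in\mathcal F$.

**Reference measures.** Put $\kappa_t=\kappa2^{-t-1}$. Let $m_0$ be the unit mass on a point, and let $M_0=1$. For $t\ge1$ set
$$X_t=14\cdot2^tM_{t-1}/\eta,\qquad \lambda_t=2X_t\ln X_t .$$
Let $m_t$ be the measure on $\mathbb R^t$ with density
$$\Big(\prod_{j\le t}\frac{2}{\kappa_j}\,\mathbf 1\{|z_j|\le\lambda_j+1\}\Big)\min\Big\{1,\frac1{|z_t|}\Big\}.$$
Its total mass is
$$M_t=\Big(\prod_{j\le t}\frac2{\kappa_j}\Big)\Big(\prod_{j<t}(2\lambda_j+2)\Big)\big(2+2\ln(\lambda_t+1)\big).\tag{1}$$
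We have $X_t\ge112$ and $\ln\lambda_t\le2\ln X_t$. Hence $\ln\lambda_t/\lambda_t\le1/X_t$.

**The simulator.** Given a seed $\omega$ and a vector $z\in\mathbb R^q$, the simulator runs the algorithm without access to any target. It uses directions $u_1,\dots,u_q\in K$, chosen below. It maintains a function $b_t\in V$ and a linear map $L_t:V\to V$, starting from $b_0=h_0$ and $L_0=\mathrm{id}$. In round $t$ it sets
$$a_t=\pi_t(\omega,y_1,\dots,y_{t-1}),\qquad \ell_t(v)=(L_{t-1}v)(a_t),$$
$$\rho_t=\begin{cases}\ell_t/\ell_t(u_t)&\text{if }\ell_t(u_t)\ne0,\\0&\text{otherwise,}\end{cases}$$
and then
$$L_tv=L_{t-1}\big(v-\rho_t(v)u_t\big),\qquad b_t=b_{t-1}+z_tL_{t-1}u_t,\qquad y_t=b_t(a_t).$$
Its output is $a_{q+1}(\omega,z)=\pi_{q+1}(\omega,y_1,\dots,y_q)$.

By induction, $a_t$, $\ell_t$ and $\rho_t$ depend on $(\omega,z)$ only through $(\omega,z_{<t})$. Both $\ell_t$ and $\rho_t$ are linear combinations of evaluations at $a_1,\dots,a_t$, with measurable coefficients.

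The definition of $\ell_t$ involves only $u_1,\dots,u_{t-1}$. We may therefore choose the directions in order. Apply Lemma 3 to $\ell_t$, with $\lambda=\lambda_t$, under the probability measure $P\otimes m_{t-1}/M_{t-1}$. This gives $u_t\in K$ with
$$(P\otimes m_{t-1})\big(|\ell_t(w)|>\lambda_t|\ell_t(u_t)|\big)\le\eta2^{-t}\qquad\text{for every }w\in K.\tag{2}$$
Write $u_t=h_t'-h_t$ with $h_t,h_t'\in H$.

**The perturbed target.** Now fix $g\in\mathcal F$. Independently of each other and of $\omega$, draw $s$ uniformly from $[0,1]^q$ and $\beta$ uniformly from $[1-\kappa/2,1]$. With $\alpha=1-\sum_{j\le q}\kappa_j$, define
$$w_t=\alpha g+\sum_{j=1}^q\kappa_jh_j+\sum_{j>t}\kappa_js_ju_j-h_0\quad(0\le t\le q),\qquad f=h_0+\beta w_0 .$$
Each $w_t$ lies in $H-h_0\subseteq K$, and its only randomness is $s_{>t}$. The function $f$ is a mixture of members of $\mathcal F$ that gives $g$ weight at least $\beta\alpha\ge1-\kappa$. So $f\in\mathcal F^\kappa$.

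Define recursively
$$Z_t=\beta\big(\kappa_ts_t+\rho_t(w_t)\big),\tag{3}$$
where $\rho_t$ is evaluated at $(\omega,Z_{<t})$. Run the simulator on $(\omega,Z)$, and let
$$E_t=\big\{|\ell_t(w_t)|\le\lambda_t|\ell_t(u_t)|\big\},\qquad E=E_1\cap\dots\cap E_q .$$
On $E_t$ we have $|Z_t|\le\lambda_t+1$. The next lemma is proved in Appendix A.

**Lemma 4 (Domination).** *Fix $g$, $t\in\{0,\dots,q\}$, $\omega$ and $s_{>t}$. For every measurable $\psi\ge0$,*
$$\mathbb E_{\beta,s_{\le t}}\big[\psi(Z_{\le t})\mathbf 1_{E_1\cap\dots\cap E_t}\big]\le\int\psi\,dm_t .$$

Let $G_g$ be the set of pairs $(\omega,z)$ for which $a_{q+1}(\omega,z)$ is $(\epsilon+2\kappa)$-optimal for $g$.

**Proposition 5.** *For every $g\in\mathcal F$,*
$$\Pr\big((\omega,Z)\in G_g\text{ and }E\big)\ge1-\delta-\eta .$$
*Consequently $\gamma_{\mathcal F,\epsilon+2\kappa}\ge(1-\delta-\eta)/M_q$.*

*Proof.* **The simulation is faithful on $E$.** We claim that $f=b_t+\beta L_tw_t$ for every $t$. This holds for $t=0$. By (3),
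$$\beta w_{t-1}=\beta w_t+\beta\kappa_ts_tu_t=\beta\big(w_t-\rho_t(w_t)u_t\big)+Z_tu_t .$$
Applying $L_{t-1}$ and adding $b_{t-1}$ gives the inductive step. Evaluating the claim at $a_t$ gives
$$f(a_t)=y_t+\beta\big(\ell_t(w_t)-\rho_t(w_t)\ell_t(u_t)\big).$$
If $\ell_t(u_t)\ne0$, the bracket vanishes by the definition of $\rho_t$. If $\ell_t(u_t)=0$, it vanishes on $E_t$. Thus on $E$ the simulated run is exactly the run of the algorithm on $f$.

**The event $E$ is likely.** Whether $E_t$ holds depends only on $(\omega,Z_{<t},s_{>t})$. Apply Lemma 4 at index $t-1$, integrate over $\omega$, and use (2) with $w=w_t$. Averaging over the remaining coordinates of $s$ gives
$$\Pr(E_1\cap\dots\cap E_{t-1}\cap E_t^c)\le\eta2^{-t}.$$
Hence $\Pr(E)\ge1-\eta$.

**Conclusion.** For each $(\beta,s)$, the run on $f$ outputs an $\epsilon$-optimal action for $f$ with probability at least $1-\delta$. That action is $(\epsilon+2\kappa)$-optimal for $g$. Fubini's theorem and the two steps above give the first assertion.

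Let $p$ be the law of $a_{q+1}$ under $P\otimes m_q/M_q$. It does not depend on $g$. Lemma 4 at index $q$ gives
$$1-\delta-\eta\le(P\otimes m_q)(G_g)=M_q\,p\big(\{a:a\text{ is }(\epsilon+2\kappa)\text{-optimal for }g\}\big).\qquad∎$$

*Proof of Theorem 2.* We first prove the statement for arbitrary classes. Given $\epsilon>0$, suppose $\mathrm{QC}^0_{\epsilon,1/4}(\mathcal F^\kappa)<\infty$. We may decrease $\kappa$ so that $\kappa\le\epsilon$. Proposition 5 with $\eta=1/4$ then gives $\gamma_{\mathcal F,3\epsilon}>0$. Conversely, $\gamma_{\mathcal F^\kappa,\epsilon+2\kappa}\ge\gamma_{\mathcal F,\epsilon}$, so under condition 4 we can apply Lemma 1 to $\mathcal F^\kappa$.

For convex classes $\mathcal F^\kappa=\mathcal F$, so 1 implies 4. Lemma 1 shows that 4 implies 3. Clearly 3 implies 2, and 2 implies 1 by monotonicity in $\sigma$. ∎

## 4 Noise-free vs. low-noise query complexity

For a finite class over finitely many actions, small noise can be removed by rounding each reward to the nearest possible value. A convex class has no gaps between possible values. Nevertheless, small noise costs no additional queries.

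**Theorem 6 (Continuity at zero noise).** *Let $\mathcal F$ be convex, $\epsilon'>\epsilon\ge0$ and $\delta'>\delta\ge0$. There is $\sigma_0>0$ such that, for all $\sigma\le\sigma_0$,*
$$\mathrm{QC}^\sigma_{\epsilon',\delta'}(\mathcal F)\le\mathrm{QC}^0_{\epsilon,\delta}(\mathcal F)\le\mathrm{QC}^\sigma_{\epsilon,\delta}(\mathcal F).$$

*Proof.* Only the first inequality needs proof, and we may assume $1\le q=\mathrm{QC}^0_{\epsilon,\delta}(\mathcal F)<\infty$. Use the construction of Section 3.1 with $2\kappa\le\epsilon'-\epsilon$ and $3\eta\le\delta'-\delta$.

**The algorithm.** Let $g$ be the true reward function. The learner draws $\omega$, $\beta$ and $s$ itself. Having computed $Z'_{<t}$, it queries $a_t(\omega,Z'_{<t})$.

Write $\rho_t(v)=\sum_{j\le t}c_{tj}v(a_j)$. The function $w_t-\alpha g$ is known to the learner. It can therefore evaluate (3) with the observed rewards in place of the values $g(a_j)$, obtaining
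$$Z'_t=\beta\big(\kappa_ts_t+\rho_t(w_t)+\sigma e_t\big),\qquad e_t=\alpha\sum_{j\le t}c_{tj}\xi_j .$$
Here $\rho_t$ and $c_{tj}$ are evaluated at $(\omega,Z'_{<t})$. After $q$ queries it outputs $a_{q+1}(\omega,Z')$.

**Analysis.** Fix $\omega$, $\beta$ and $\xi$. By the first step in the proof of Lemma 4, both $s\mapsto Z$ and $s\mapsto Z'$ are bijections of $\mathbb R^q$ that multiply Lebesgue measure by $J=\prod_t\beta\kappa_t$. Let $S$ and $S'$ be their inverses. Subtracting the two defining equations at the same point $z$ gives $S'(z)=S(z)+\sigma D$, where
$$\kappa_tD_t=-e_t-\sum_{j>t}\kappa_jD_j\,\rho_t(u_j)\qquad(t=q,\dots,1).$$
The vector $D=D(\omega,z,\xi)$ is finite and does not depend on $g$, $\beta$ or $\sigma$.

The conditional densities of $Z$ and $Z'$ are $J^{-1}\mathbf 1\{S(z)\in[0,1]^q\}$ and $J^{-1}\mathbf 1\{S(z)+\sigma D\in[0,1]^q\}$. Restricting to points where both indicators equal one,
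$$\Pr\big((\omega,Z')\in G_g\big)\ge\Pr\big((\omega,Z)\in G_g\text{ and }s+\sigma D(\omega,Z,\xi)\in[0,1]^q\big).$$
Let $\tau=\eta/(2q)$, so that $s\in[\tau,1-\tau]^q$ with probability at least $1-\eta$. By Proposition 5 and Lemma 4, the right side is at least
$$1-\delta-2\eta-\mathbb E_\xi\big[(P\otimes m_q)(\sigma\|D\|_\infty>\tau)\big].$$
The last term does not depend on $g$. It tends to zero with $\sigma$, because $m_q$ is finite. Choose $\sigma_0$ so that it is at most $\eta$. ∎

## 5 The exact price of noise

We now determine how much harder unit noise can make a convex class.

**Theorem 7 (Price of noise).** *There is a universal constant $C$ such that the following hold.*

*(a) Let $\mathcal F$ be convex, $\epsilon\ge0$, $\kappa\in(0,1/2]$ and $q=\mathrm{QC}^0_{\epsilon,1/4}(\mathcal F)$. Then*
$$\frac1{\gamma_{\mathcal F,\epsilon+2\kappa}}\le\kappa^{-C\varphi^q}\qquad\text{and}\qquad\mathrm{QC}^1_{\epsilon+2\kappa,1/4}(\mathcal F)\le\kappa^{-C\varphi^q}.$$

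*(b) For all $\epsilon\in[0,1/4]$, $\kappa\in(0,1/12]$ and integers $n\ge4$, there is a convex class $\mathcal F$ with $1/\gamma_{\mathcal F,\epsilon+2\kappa}\ge n$ and $\mathrm{QC}^1_{\epsilon+2\kappa,1/4}(\mathcal F)\ge n/2$, yet*
$$\mathrm{QC}^0_{\epsilon,1/4}(\mathcal F)\le\log_\varphi\Big(1+\frac{\ln n}{\ln(1/\kappa)}\Big)+15 .$$

The two parts match up to an additive constant in the number of noise-free queries, uniformly in $\epsilon$, $\kappa$ and $n$.

The golden ratio has the same source in both parts. A reward is informative only up to the precision with which the amplitude of the target is known, and that precision lags one query behind. In (a), the random amplitude $\beta$ replaces the last factor $\lambda_t$ in (1) by its logarithm. This gives $X_{t+1}\approx X_tX_{t-1}$. In (b), the learner decodes each answer using an amplitude estimate from the previous answer, and its precision obeys the same recursion. The proof is in Appendix B.

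## 6 A combinatorial dimension for symmetric classes

Convexity alone does not restore a combinatorial dimension. Appending an action with constant reward $1$ preserves convexity and every finite pattern in the class, yet it makes learning trivial. Symmetry excludes this example.

Call $\mathcal F$ *symmetric* if $f\in\mathcal F$ implies $1-f\in\mathcal F$. This covers any uniformly bounded norm ball, after rescaling and centering it at $1/2$. Let $\mathfrak D_r(\mathcal F)$ be the supremum of all $d$ for which there are $f_1,\dots,f_d\in\mathcal F$ and actions $a_{ij}$ with $|f_i(a_{ij})-f_j(a_{ij})|>r$ for all $i\ne j$. This is the uniform packing number. A lower bound on it is witnessed by finitely many functions and actions, which is the finite character property of Ben-David et al. (2019).

**Corollary 8.** *A symmetric convex class is learnable without noise if and only if $\mathfrak D_r(\mathcal F)<\infty$ for every $r>0$.*

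*Proof.* If $\mathfrak D_r$ is finite, take a maximal separated family and an $r$-optimal action for each member. These actions include a $3r$-optimal one for every $f\in\mathcal F$, so querying all of them suffices.

Conversely, suppose $\mathcal F$ is learnable and some $\mathfrak D_r$ is infinite. Then $\mathcal F$ is not totally bounded. For some $\epsilon>0$ it contains a sequence $(f_k)$ with pairwise uniform distances above $6\epsilon$. By Theorem 2, some $p$ gives mass at least $\gamma>0$ to the $\epsilon$-optimal actions of every member of $\mathcal F$.

Pass to a subsequence that converges weakly in $L_2(p)$. Put $d_k=\pm(f_{2k}-f_{2k+1})/2$, with the sign chosen so that $\sup d_k>3\epsilon$. Then $d_k\to0$ weakly, and $1/2+d_k\in\mathcal F$ by symmetry and convexity. Hence $p(d_k>2\epsilon)\ge\gamma$ for all $k$. So some action $a$ satisfies $d_k(a)>2\epsilon$ for infinitely many $k$.

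Every convex combination $d$ of these $d_k$ has $1/2+d\in\mathcal F$ and $d(a)>2\epsilon$. Thus $p(d>\epsilon)\ge\gamma$, and $\|d\|_{L_2(p)}^2\ge\epsilon^2\gamma$. By Mazur's lemma, some such combinations have arbitrarily small norm. This is a contradiction. ∎

## 7 The roles of randomization and measurability

The doubly exponential price in Theorem 7 requires randomization. For deterministic algorithms the bound is $\exp(O(q\log q))$ at fixed $\kappa$, and measurability is not needed.

**Proposition 9.** *Let $\kappa\in(0,1/2]$. Suppose a deterministic rule, measurable or not, finds an $\epsilon$-optimal action on a convex class using $q\ge1$ exact queries. Then some set of at most $(1+2q/\kappa)^q$ actions contains an $(\epsilon+2\kappa)$-optimal action for every member of the class.*

For randomized algorithms, Theorem 2 does need measurability in the observed rewards. It is not enough that the success probability is well defined for each target.

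**Proposition 10.** *In ZFC, there are a convex class with $\gamma_{\mathcal F,1/4}=0$ and a non-measurable two-query rule with the following property. The rule draws one uniform number from $[0,1]$. For each $f\in\mathcal F$, it outputs an optimal action for all but countably many draws.*

Both propositions are proved in Appendix C.

## 8 Conclusion

On convex classes, exact rewards do not enlarge the family of learnable classes, and small noise costs no queries. The worst-case cost of unit noise is $\exp(\Theta(\varphi^q))$. On any class, learnability that depends on exact rewards is destroyed by an arbitrarily small admixture from the convex hull.

These results concern queries only. The masking directions are chosen non-constructively, so the results do not address the computational hardness shown by Brukhim et al. It remains open which additional structure makes the price of noise polynomial.

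## Appendix A: Missing proofs of Section 3

### A.1 Proof of Lemma 3

Dividing $\ell$ by $\max\{B,1\}$, we may assume $|\ell|\le1$ on $K$. Put $\theta=1/\lambda$.

**Removing the event where $\ell$ vanishes.** Let $p^*=\sup_{v\in K}\Pr(\ell(v)\ne0)$, and choose $u_0\in K$ with $\Pr(\ell(u_0)\neq0)\ge p^*-\theta$. Fix $w\in K$. The events
$$\big\{(\ell(u_0),\ell(w))\ne(0,0)\text{ and }\ell((1-r)u_0+rw)=0\big\},\qquad r\in(0,1),$$
are pairwise disjoint, so one of them has probability zero. Hence $\Pr(\ell(u_0)\ne0\text{ or }\ell(w)\ne0)\le p^*$. It follows that $\Pr(\ell(u_0)=0\text{ and }\ell(w)\ne0)\le\theta$.

Choose $c>0$ with $\Pr(0<|\ell(u_0)|<c)\le\theta$, and let $\Gamma=\{|\ell(u_0)|\ge c\}$. Then
$$\Pr\big(\Gamma^c\text{ and }\ell(w)\ne0\big)\le2\theta\qquad\text{for every }w\in K.\tag{4}$$

**Choosing the direction.** Define $\Phi(v)=\mathbb E[\mathbf 1_\Gamma\ln|\ell(v)|]\in[-\infty,0]$ for $v\in K$. Since $\Phi(u_0)>-\infty$, there is $u\in K$ with $\Phi(u)\ge\sup_K\Phi-\theta>-\infty$.

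Let $\zeta$ be an independent standard Cauchy variable. We use two facts about it. First,
$$\mathbb E\ln|x+\zeta y|=\tfrac12\ln(x^2+y^2)\qquad\text{for real }(x,y)\ne(0,0).$$
This is the Poisson formula for the function $z\mapsto\ln|x+zy|$ on the upper half-plane, at $z=i$. Second, since $\Pr(|\zeta|>x)\le\min\{1,1/x\}$,
$$\mathbb E\ln(1+\theta|\zeta|)\le\int_0^\infty\frac{\theta\min\{1,1/x\}}{1+\theta x}\,dx\le\theta(2+\ln\lambda).$$
The last step splits the integral at $1$ and $\lambda$.

For $w\in K$, the point $v_\zeta=(u+\theta\zeta w)/(1+\theta|\zeta|)$ lies in $K$. The integrand defining $\Phi$ is nonpositive, so Tonelli's theorem gives
$$\begin{aligned}\Phi(u)+\theta\ \ge\ \mathbb E_\zeta\Phi(v_\zeta)
&\ge\mathbb E\Big[\mathbf 1_\Gamma\cdot\tfrac12\ln\big(\ell(u)^2+\theta^2\ell(w)^2\big)\Big]-\theta(2+\ln\lambda)\\
&\ge\Phi(u)+\tfrac{\ln2}2\Pr\big(\Gamma\text{ and }|\ell(w)|>\lambda|\ell(u)|\big)-\theta(2+\ln\lambda).\end{aligned}$$
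Together with (4) and $\ln\lambda\ge1$, this yields
$$\Pr\big(|\ell(w)|>\lambda|\ell(u)|\big)\le2\theta+\tfrac2{\ln2}\,\theta(3+\ln\lambda)\le14\,\theta\ln\lambda.\qquad∎$$

### A.2 Proof of Lemma 4

The case $t=0$ is trivial, so let $t\ge1$.

**Change of variables.** Fix $\beta$ as well, and let (3) define $Z_{\le t}$ for all $s_{\le t}\in\mathbb R^t$. This map is a composition of $t$ substitutions. The $j$-th replaces the coordinate $s_j$ by
$$z_j=\beta\kappa_js_j+\big(\text{a measurable function of }z_{<j}\text{ and }s_{>j}\big).$$
Each substitution is a bijection. By Fubini's theorem it multiplies Lebesgue measure by $\beta\kappa_j$. So $Z_{\le t}$ has density
$$\Big(\prod_{j\le t}\frac1{\beta\kappa_j}\Big)\mathbf 1\{S(z)\in[0,1]^t\},$$
where $S$ is the inverse map. Its last coordinate is $S_t(z)=(z_t/\beta-\rho_t(w_t))/\kappa_t$. Since $\beta\ge1/2$, the density is at most
$$\Big(\prod_{j\le t}\frac2{\kappa_j}\Big)\mathbf 1\big\{z_t/\beta-\rho_t(w_t)\in[0,\kappa_t]\big\}.$$

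**Averaging over the amplitude.** For fixed $z$, the number $\rho_t(w_t)$ does not depend on $\beta$. For $z_t\ne0$, the indicator therefore confines $1/\beta$ to an interval of length $\kappa_t/|z_t|$. On $(0,1]$ we have $|\beta-\beta'|\le|1/\beta-1/\beta'|$, so $\beta$ is confined to an interval of at most that length.

Now $\beta$ is uniform on an interval of length $\kappa/2\ge\kappa_t$. Hence the indicator has mean at most $\min\{1,1/|z_t|\}$. Finally, on $E_1\cap\dots\cap E_t$ we have $|Z_j|\le\lambda_j+1$ for all $j\le t$. These bounds give the density of $m_t$. ∎

## Appendix B: Missing proofs of Section 5

### B.1 Proof of Theorem 7(a)

The cases $q=0$ and $q=\infty$ are trivial. Otherwise, Proposition 5 with $\delta=\eta=1/4$ gives
$$1/\gamma_{\mathcal F,\epsilon+2\kappa}\le2M_q\le X_{q+1}.$$
By (1), for $t\ge2$,
$$\frac{X_{t+1}}{X_t}=\frac{2^{t+3}}{\kappa}\cdot\frac{2\lambda_{t-1}+2}{1+\ln(\lambda_{t-1}+1)}\cdot\big(1+\ln(\lambda_t+1)\big)\le\frac{2^{t+3}}{\kappa}\cdot4X_{t-1}\cdot3\ln X_t .$$
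The final bound also holds for $t=1$ if we put $X_0=1$. Thus
$$X_{t+1}\le2^{t+7}\kappa^{-1}X_tX_{t-1}\ln X_t .$$
Let $Y_t=\ln X_t/\ln(1/\kappa)$. Since $\ln(1/\kappa)\ge\ln2$, we have $Y_0=0$, $Y_1\le7$, and
$$Y_{t+1}\le Y_t+Y_{t-1}+\max\{0,\log_2Y_t\}+t+9 .$$

Bounding the logarithm by $Y_t$ first gives $Y_t\le7\cdot4^t$ by induction. Substituting this into the logarithm gives $Y_{t+1}\le Y_t+Y_{t-1}+15t$. So $U_t=Y_t+15(t+2)$ satisfies $U_{t+1}\le U_t+U_{t-1}$. Hence $Y_t=O(\varphi^t)$, which proves the bound on the volume.

Applying that bound with $\kappa/2\ge\kappa^2$ in place of $\kappa$ gives $1/\gamma_{\mathcal F,\epsilon+\kappa}\le\kappa^{-2C\varphi^q}$. Lemma 1 then gives the bound on $\mathrm{QC}^1$, after enlarging $C$. ∎

### B.2 Proof of Theorem 7(b)

The actions are a safe action $\star$, the indices $i\in[n]$, and the vectors $v\in[0,1]^n$. For each probability vector $x$ on $[n]$, define
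$$f_x(\star)=1-\epsilon-3\kappa,\qquad f_x(i)=x_i,\qquad f_x(v)=\langle v,x\rangle/n .$$
The class $\mathcal F=\{f_x\}$ is convex. Note that $f_x(v)\le1/4$ and $f_x(\star)\ge1/2$.

**Volume and noisy query complexity.** When $x$ is the $i$-th unit vector, the only $(\epsilon+2\kappa)$-optimal action is $i$. Hence $\gamma_{\mathcal F,\epsilon+2\kappa}\le1/n$.

Consider an algorithm with $m$ queries under unit noise. Let $\mathbb P_i$ be the law of its run on the $i$-th unit vector. Let $\mathbb P_0$ be the law of its run on the function that equals $1-\epsilon-3\kappa$ at $\star$ and zero elsewhere. Let $T_i$ count the queries to $i$. The divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1) gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le\tfrac12\big(\mathbb E_0T_i+m/n^2\big).$$
The average of the right side over $i$ is at most $m/n$. By the inequalities of Pinsker and Jensen, success probability $3/4$ requires $3/4\le1/n+\sqrt{m/(2n)}$. Since $n\ge4$, this forces $m\ge n/2$.

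**The noise-free algorithm.** The algorithm produces a candidate index, queries it, and outputs the better of the candidate and $\star$. If $\max_kx_k\le1-3\kappa$, this output is always $\epsilon$-optimal. So assume that $x_i>1-3\kappa\ge3/4$ for some $i$. It suffices to find $i$ with probability at least $3/4$.

Set $D_0=2^{12}$ and $\nu_0=\nu_1=\kappa/48$. For $t\ge1$ set
$$D_t=\Big\lfloor\frac1{12\nu_{t-1}}\Big\rfloor,\qquad\nu_{t+1}=\frac{2\nu_t}{D_t}.$$
By induction, $(\nu_t)$ is nonincreasing and $D_t\ge1/(24\nu_{t-1})\ge2$. Hence $48\nu_{t+1}\le(48\nu_t)(48\nu_{t-1})$. For $t\ge1$ we obtain
$$48\nu_t\le\kappa^{\varphi^{t-1}}\qquad\text{and}\qquad\nu_t\ge\frac{24\kappa\,2^t}{D_0\cdots D_{t-1}}.\tag{5}$$

Give each $k\in[n]$ independent uniform labels $d_t(k)\in\{0,\dots,D_t-1\}$ for $t\ge0$. Define
$$B_t=\{k:d_j(k)=d_j(i)\text{ for all }j<t\},\qquad N_t=\sum_{k\in B_t\setminus\{i\}}x_k .$$
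By (5), $\mathbb EN_t\le3\kappa/(D_0\cdots D_{t-1})\le2^{-t}\nu_t/8$. By Markov's inequality, with probability at least $7/8$ we have $N_t\le\nu_t$ for all $t\ge1$. Assume this event holds.

For each of the twelve bits of $d_0$, query the indicator vector of the indices whose label has that bit equal to one. Since $x_i>3/4$, the answers reveal $d_0(i)$, and hence $B_1$. One more query gives $\hat x=\sum_{k\in B_1}x_k$.

At the start of round $t\ge1$, the algorithm knows $B_t$ and an estimate $\hat x$ with
$$x_i\le\hat x\le x_i+2\nu_{t-1}.$$
It queries the vector with $v_k=(D_t+d_t(k))/(2D_t)\in[1/2,1)$ on $B_t$ and $v_k=0$ elsewhere. This reveals $y=\langle v,x\rangle\in[v_ix_i,\ v_ix_i+\nu_t]$. Therefore
$$\Big|\frac y{\hat x}-v_i\Big|\le\frac{\max\{\nu_t,2\nu_{t-1}\}}{3/4}=\frac83\nu_{t-1}<\frac1{4D_t}.$$
The possible values of $v_i$ are $1/(2D_t)$ apart. Rounding $y/\hat x$ thus recovers $v_i$, $d_t(i)$ and $B_{t+1}$. The new estimate $\hat x=y/v_i$ lies in $[x_i,x_i+2\nu_t]$, as the next round requires.

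Stop after $T=\lceil\log_\varphi(1+\ln n/\ln(1/\kappa))\rceil$ rounds, and take any element of $B_{T+1}$ as the candidate. By (5),
$$\Pr\big(B_{T+1}\ne\{i\}\big)\le\frac n{D_0\cdots D_T}\le\frac{n\nu_{T+1}}\kappa\le\frac{n\kappa^{\varphi^T-1}}{48}\le\frac1{48}.$$
If any step is undefined, the algorithm takes an arbitrary candidate. It fails with probability at most $1/8+1/48<1/4$, and it makes at most $T+14$ queries. ∎

## Appendix C: Missing proofs of Section 7

### C.1 Proof of Proposition 9

Put $\mu=\kappa/q$. We prove the following by induction on $j$. If a deterministic $j$-query rule is $\epsilon$-accurate on a convex class $\mathcal G$, then some set of at most $(1+2/\mu)^j$ actions contains an $(\epsilon+2j\mu)$-optimal action for every $g\in\mathcal G$. The case $j=0$ is clear.

Let $a$ be the first query. The values $\{g(a):g\in\mathcal G\}$ form an interval $I$ of some length $\Lambda$. If $\Lambda=0$, the query can be skipped. Otherwise choose $h,h'\in\mathcal G$ with $h'(a)-h(a)\ge\Lambda/2$. A grid of spacing $\mu\Lambda/2$ has at most $1+2/\mu$ points in $I$.

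For any $g\in\mathcal G$, consider the functions $(1-\mu)g+\mu((1-s)h+sh')$ with $s\in[0,1]$. Their values at $a$ fill a closed subinterval of $I$ of length at least $\mu\Lambda/2$, so one of these values is a grid point $y$. Thus $g$ is within $\mu$ of the convex class $\{f\in\mathcal G:f(a)=y\}$, on which $j-1$ queries suffice. Take the union, over grid points, of the sets given by the induction hypothesis. ∎

### C.2 Proof of Proposition 10

The construction is in the spirit of the covering theorem of Davies (1963). The actions are the disjoint union of $\{0,1,2,\dots\}$ and $[0,1]$. For each finitely supported probability vector $x$, put $f_x(i)=x_i$ on the first part and $f_x(t)=\frac12\sum_ix_it^i$ on the second. This class is convex. The unit vectors have pairwise disjoint sets of $1/4$-optimal actions, so $\gamma_{\mathcal F,1/4}=0$.

Fix a transcendence basis of $\mathbb C$ over $\mathbb Q$. For a finite subset $S$ of the basis, let $k_S\subset\mathbb C$ be the algebraic closure of $\mathbb Q(S)$. It is countable. The fields $k_S$ and $k_T$ are free over the algebraically closed field $k_{S\cap T}$, and hence linearly disjoint over it (Lang, 2002, Chapter VIII, §4). This means that elements of $k_T$ that are linearly dependent over $k_S$ are already linearly dependent over $k_{S\cap T}$.

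**The rule.** Query a uniform $t\in[0,1]$, obtaining $y=\sum_ix_it^i$. Choose a finite $T$ with $t,y\in k_T$. Then query some $t'\in[0,1]\setminus k_T$. Since $t'$ is transcendental over $k_T$, at most one vector with entries in $k_T$ is consistent with the second answer. Output an optimal action for that vector, or an arbitrary action if there is none.

**Correctness.** Fix $x$, supported on $\{0,\dots,m\}$, and a finite $S$ with every $x_i\in k_S$. Suppose $t\notin k_S$, which excludes only countably many draws. Then the powers of $t$ are linearly independent over $k_S$.

The elements $y,1,t,\dots,t^m$ of $k_T$ are linearly dependent over $k_S$, and hence over $k_{S\cap T}$. That dependence must involve $y$, so $y=\sum_ix'_it^i$ with $x'_i\in k_{S\cap T}$. Independence of the powers gives $x'=x$. Thus $x$ has entries in $k_T$, and the rule recovers it. ∎
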